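# Counting the Features Learned by Sparse Coding with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding is usually given many more atoms than there are input dimensions. The SCoPE objective for policy evaluation combines an $\ell_1$ penalty on the codes with weight decay on the atoms. We ask how many atoms a global minimum of this objective can use. For $d$-dimensional observations, the answer is $\Theta(d^2\log d)$. The upper bound holds for all data, sample sizes, dictionary sizes and positive regularization weights, and for every loss on the predictions. The lower bound shows that the logarithm is necessary, using random data spread over $\Theta(\log d)$ scales. We also give explicit bounds in low dimensions. On Mountain Car and Puddle World, a globally optimal SCoPE representation has at most 17 features, and an unsupervised one has at most 3.

## 1 Introduction

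A linear value function is only as good as its features. Sparse coding learns features from data, leaving the user to choose their number $k$. Le, Kumaraswamy and White [2017] introduced a supervised version for policy evaluation, called SCoPE, and ran it with $k=100$ on observations of dimension two and four. They noticed that the unsupervised variant selects relatively few of the available features, and that supervision brings more into use. This raises a question about the objective itself. With unlimited data and unlimited $k$, how many features can be optimal?

The answer depends on how the scale of the atoms is controlled. With unit-norm atoms there is no limit, because a wide enough dictionary gives each sample its own atom [Bach et al., 2008; Dorrell, 2026]. SCoPE penalizes the Frobenius norm of the dictionary instead. Atoms have been seen to vanish in experiments under a Frobenius constraint [Kreutz-Delgado et al., 2003], and recently under weight decay in sparse autoencoders [Jedryszek and Crook, 2026].

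The closest theory we know concerns concave penalties on neurons. Savarese et al. [2019] bound the number of neurons at an optimum by the number of samples. Pieper and Petrosyan [2020] prove that the number stays finite even with infinite data. Their finiteness theorem gives no count, and it assumes a penalty with finite slope at zero. Weight decay combined with an $\ell_1$ penalty acts as a $2/3$ power penalty on each feature, which falls outside that class. We know of no earlier bound for this objective in terms of the dimension alone.

In this work, we determine the largest possible number of features up to a constant factor. We first show that any dictionary with more than $O(d^2\log d)$ nonzero atoms can be made cheaper without changing a prediction or increasing the $\ell_1$ norm of a code. We then construct data on which every global minimum has $\Omega(d^2\log d)$ nonzero atoms. Finally, we give sharper bounds for the benchmark domains, and show that local minima obey no such bound.

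## 2 Background

In policy evaluation, an agent follows a fixed policy and records observations $x_0,\dots,x_t\in\mathbb R^d$, the rows of a matrix $X$. SCoPE learns codes $\Phi\in\mathbb R^{(t+1)\times k}$ with rows $\phi_i$, a dictionary $B\in\mathbb R^{k\times d}$, and value weights $w\in\mathbb R^k$. It minimizes

$$
\frac1t\sum_{i=0}^{t-1}\big(y_i+\bar\gamma\,\phi_{i+1}w-\phi_iw\big)^2+\frac1t\|\Phi B-X\|_F^2+\beta_B\|B\|_F^2+\beta_w\|w\|^2+\frac{\beta_\phi}{t}\sum_{i=0}^t\|\phi_i\|_1^p. \tag{1}
$$

Here $p\in\{1,2\}$ and $\beta_B,\beta_w,\beta_\phi>0$. For the Bellman error, $y_i$ is the next reward and $\bar\gamma$ is the discount. For the return error, $y_i$ is the sampled return and $\bar\gamma=0$. The unsupervised objective omits the two terms containing $w$. Norms without a subscript are Euclidean.

Let $A=[\sqrt{\beta_B}\,B,\ \sqrt{\beta_w}\,w]\in\mathbb R^{k\times n}$, where $n=d+1$. In the unsupervised case we drop the last column, and $n=d$. The rows $a_j$ of $A$ are the *atoms*, and feature $j$ is *live* if $a_j\ne0$. Objective (1) has the form

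$$
\mathcal L(\Phi A)+\|A\|_F^2+\Psi\big(\|\phi_0\|_1,\dots,\|\phi_t\|_1\big), \tag{2}
$$

with $\Psi$ nondecreasing in each argument. So does the version of SCoPE that sums over all states and uses the mean-squared Bellman error.

A global minimum of (1) is a cheapest factorization of its own product $\Phi A$. That is, for suitable weights $\lambda_i>0$, it minimizes

$$
J(\Phi,A)=\frac12\|A\|_F^2+\frac1p\sum_i\lambda_i\|\phi_i\|_1^p\qquad\text{with }\Phi A\text{ fixed}. \tag{3}
$$

We will use two first-order conditions, of the kind studied by Gribonval and Schnass [2010].

**Lemma 1.** *Every minimizer of (3) satisfies*

$$
\|a_j\|^2=\sum_i\lambda_i\|\phi_i\|_1^{p-1}|\Phi_{ij}|\quad\text{for all }j. \tag{4}
$$

*If $p=1$, it also satisfies $|\langle a_j,a_l\rangle|\le\|a_j\|^2$ for all $j,l$.*

*Proof.* Multiply $a_j$ by $\theta$ and divide column $j$ of $\Phi$ by $\theta$. The product is unchanged, and differentiating $J$ at $\theta=1$ gives (4).

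For $l\neq j$, subtract $\theta a_l$ from $a_j$ and add $\theta$ times column $j$ of $\Phi$ to column $l$. The product is again unchanged. By (4) with $p=1$, $J$ changes by at most $-\theta\langle a_j,a_l\rangle+|\theta|\|a_j\|^2+O(\theta^2)$. This must be nonnegative for both signs of $\theta$. ∎

By (4), the live features of a global minimum of (1) are exactly those selected by at least one sample.

## 3 Pruning for Sparse Coding

In this section, we turn the counting problem into one about polytopes. Let $K(A)=\operatorname{conv}\{\pm a_j\}$. If $K(A)\subseteq K(A')$, then $A=CA'$ for a matrix $C$ whose rows have $\ell_1$ norm at most one. The codes $\Phi'=\Phi C$ satisfy

$$
\Phi'A'=\Phi A,\qquad \|\phi_i'\|_1\le\|\phi_i\|_1\ \text{ for all }i.
$$

So $A$ cannot be optimal if such an $A'$ has smaller Frobenius norm. The resulting covering problem is a relative of the vertex index of Bezdek and Litvak [2007].

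For example, all atoms of length at most $r$ are covered by $n$ orthogonal atoms of length $r\sqrt n$, at cost $n^2r^2$. An optimal dictionary therefore has $O(n^2)$ atoms with length between $r/2$ and $r$. It remains to sum over the unboundedly many scales $r$. We show that each direction in $\mathbb R^n$ is effectively charged on only $O(\log n)$ of them.

### 3.1 Global Minima Have Few Features

**Theorem 1 (Upper bound).** *Suppose $A\in\mathbb R^{k\times n}$ has more than*

$$
8n^2\ln(4en)+n-1
$$

*nonzero rows. Then some $A'\in\mathbb R^{k\times n}$ has $K(A')\supseteq K(A)$ and $\|A'\|_F<\|A\|_F$. Consequently, no global minimum of (1), (2) or (3) has more than this number of live features.*

*Proof.* Suppose no such $A'$ exists, and let $M$ be the number of nonzero atoms. The bound increases with $n$, so we may pass to the span of the atoms and assume it is $\mathbb R^n$. Write $K=K(A)$. By John's theorem [1948], there is a centered ellipsoid $E$ with $E\subseteq K\subseteq\sqrt n\,E$. Let $v_1,\dots,v_n$ be its orthonormal axes and $\rho_1,\dots,\rho_n$ its semi-axis lengths.

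**Part 1: Replacing the atoms below one scale.** Let $r_0$ be the $n$-th smallest nonzero atom length, and fix $r\ge r_0$. Put

$$
I=\{\ell:\rho_\ell\le2r\},\qquad m_\ell=\min(r^2,\,n\rho_\ell^2).
$$

Form $A'$ by deleting all atoms of length at most $r$ and inserting $\sqrt{8nm_\ell}\,v_\ell$ for $\ell\in I$. At least $n$ atoms are deleted, so $k$ rows suffice. Write $K'=K(A')$.

Let $a=\sum_\ell c_\ell v_\ell$ be a deleted atom. Since $\|a\|\le r$ and $a\in\sqrt n\,E$, we have $\sum_\ell c_\ell^2/m_\ell\le2$. By Cauchy–Schwarz,

$$
\sum_{\ell\in I}\frac{|c_\ell|}{\sqrt{8nm_\ell}}\le\frac12 .
$$

Thus the component of $a$ on $I$ lies in $\frac12K'$. The other component lies in $\frac12E\subseteq\frac12K$, because $\sum_{\ell\notin I}c_\ell^2/\rho_\ell^2\le\frac14$.

Each retained atom lies in both $K$ and $K'$. Hence $K\subseteq\frac12K'+\frac12K$, and comparing support functions gives $K\subseteq K'$. By our supposition $\|A\|_F\le\|A'\|_F$, which reads

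$$
\sum_{j:\,\|a_j\|\le r}\|a_j\|^2\ \le\ 8n\sum_{\ell:\,\rho_\ell\le2r}\min(r^2,\,n\rho_\ell^2). \tag{5}
$$

**Part 2: Summing over scales.** Integrate (5) against $2r^{-3}\,dr$ on $[r_0,\infty)$. Each atom of length at least $r_0$ contributes exactly one to the left side, and there are at least $M-n+1$ such atoms. Each axis contributes to the right side at most $8n$ times

$$
\int_{\rho_\ell/2}^\infty\frac{2\min(r^2,n\rho_\ell^2)}{r^3}\,dr=2\ln(2\sqrt n)+1=\ln(4en).
$$

Therefore $M-n+1\le8n^2\ln(4en)$. ∎

In particular, increasing $k$ beyond this bound never improves the optimal value.

## 4 Data That Require Many Features

We now construct data for which Theorem 1 is tight. Let $n=d$, and let $c_0\le\frac12$ be a positive absolute constant, fixed in the proof. Set

$$
m=\lfloor c_0n^2\rfloor,\qquad L=\left\lfloor\tfrac1{32}\log_2n\right\rfloor,\qquad N=mL=\Theta(n^2\log n).
$$

Choose scales $r_1,\dots,r_N$ taking each of the values $2^{-1},\dots,2^{-L}$ exactly $m$ times. Then $r_i\ge n^{-1/32}$ and $\sum_ir_i^2\le m/3$. Let $U$ have independent rows $u_1,\dots,u_N\sim\mathcal N(0,I/n)$. The observations will be positive multiples of these rows.

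One factorization of $U$ memorizes the data, with an atom $r_iu_i$ for each sample. We show that every optimal factorization is almost as large. The difficulty is that long atoms can be shared among all the scales, and we must bound their benefit without losing a factor of $L$.

We use four published facts. In them, $u\sim\mathcal N(0,I/n)$ and $\xi\sim\mathcal N(0,1)$.

- **(G1)** The probability that $u$ lies in a finite intersection of origin-symmetric slabs is at least the product of the probabilities for the individual slabs [Šidák, 1967].
- **(G2)** For a closed set $C$, $\ \mathbb E\exp\big(n\operatorname{dist}(u,C)^2/4\big)\le1/\Pr(u\in C)$ [Maurey, 1991].
- **(G3)** If $f$ is 1-Lipschitz and $0$ is a median of $f(u)$, then $\Pr(f(u)>s)\le\Pr(\xi>s\sqrt n)$ for $s\ge0$ [Borell, 1975].
- **(G4)** For probability measures $\nu,\pi$ and measurable $f\ge0$, $\ \mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^f$ [Boucheron et al., 2013, Chapter 4].

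Our use of a net and of (G1) follows Gluskin [1981; 1989]. Projecting a Gaussian vector onto a convex body is a device from discrepancy theory [Rothvoss, 2014]. Combining Gaussian noise with (G4) is the PAC-Bayesian method, as in Audibert and Catoni [2011].

### 4.1 The Logarithm Is Necessary

**Theorem 2 (Lower bound).** *Let $d$ be sufficiently large and let $k\ge N$. Fix $p\in\{1,2\}$, any positive regularization weights, and either the Bellman error or the return error. There is a trajectory of $N$ observations in $\mathbb R^d$ on which every global minimum of (1) has at least*

$$
N-O(d^{2-1/32})=\Omega(d^2\log d)
$$

*live features. The same holds for the unsupervised objective. All implied constants are absolute.*

*Proof.* Parts 1–5 prove the bound for minimizers of

$$
J=\frac12\|A\|_F^2+\sum_ir_i^3\|\phi_i\|_1\qquad\text{subject to }\Phi A=U. \tag{6}
$$

Part 6 transfers it to (1). Put $\eta=n^{-1/8}$.

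**Part 1: Properties of the random data.** We establish three properties, (7), (9) and (10), each with probability tending to one. The first is the standard chi-squared bound

$$
\big|\|u_i\|^2-1\big|\le\eta\quad\text{for all }i. \tag{7}
$$

Let $\mathcal H$ be the set of $\lfloor n^{3/2}\rfloor\times n$ matrices with entries in $n^{-1}\mathbb Z\cap[-n,n]$. These will stand in for the long atoms. Note that $\ln|\mathcal H|=O(n^{5/2}\log n)$. For $H\in\mathcal H$, define

$$
P_i=\{x:|\langle x,h\rangle|\le r_i/3\text{ for every row }h\text{ of }H\}.
$$

Let $g_i$ be the point of $P_i$ nearest to $u_i$, and let $\delta_i=\operatorname{dist}(u_i,\frac12P_i)$. We have

$$
\langle g_i,u_i\rangle\ge\|u_i\|^2-\delta_i^2. \tag{8}
$$

To see this, put $v=u_i-g_i$. Every $x\in P_i$ satisfies $\langle x,v\rangle\le\langle g_i,v\rangle$, so

$$
\|u_i-x/2\|^2\ge2\langle u_i-x/2,v\rangle-\|v\|^2\ge\langle u_i,v\rangle=\|u_i\|^2-\langle g_i,u_i\rangle .
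$$

**Part 1.1: Long atoms.** We claim that, simultaneously for all $H\in\mathcal H$,

$$
\sum_ir_i^2\delta_i^2\le\tfrac14\|H\|_F^2+O(\eta n^2). \tag{9}
$$

Let $\omega(x)=-\ln\Pr(|\xi|\le x)$. This function is $O(\log(1/x))$ near zero and $O(e^{-x^2/2})$ at infinity. Hence

$$
C_0=\sup_{x>0}\sum_{s\in\mathbb Z}(2^sx)^2\,\omega(2^sx)<\infty .
$$

Fix $H$ and put $\Lambda_i=\sum_{h\ne0}\omega\big(r_i\sqrt n/(6\|h\|)\big)$, summing over its rows. By (G1) and (G2), $\mathbb E\exp(n\delta_i^2/4)\le e^{\Lambda_i}$. Since $r_i^2\le1$, Jensen's inequality and independence give

$$
\ln\mathbb E\exp\Big(\frac n4\sum_ir_i^2\delta_i^2\Big)\le\sum_ir_i^2\Lambda_i\le\frac{36C_0m}{n}\|H\|_F^2 .
$$

The last step sums over the dyadic scales separately for each row $h$, which is why no factor of $L$ appears. By Markov's inequality and a union bound, with probability at least $1-1/n$, every $H$ satisfies

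$$
\sum_ir_i^2\delta_i^2\le144C_0c_0\|H\|_F^2+\frac4n\ln(n|\mathcal H|).
$$

Taking $c_0=\min\{\frac12,\frac1{576C_0}\}$ proves (9).

**Part 1.2: Short atoms.** For a matrix $V\in\mathbb R^{n^3\times n}$, define

$$
Q(V)=\{x:|\langle x,v\rangle|\le n^{-3/8}\|v\|\text{ for every row }v\text{ of }V\},
$$

$$
f_i(V)=\operatorname{dist}\big(g_i,\ P_i\cap Q(V)\big).
$$

Let $W\in\mathbb R^{n^3\times n}$ have independent rows $\mathcal N(0,I/(\eta^2n))$, independent of $U$. For $S\in\mathbb R^{n^3\times n}$, set

$$
\alpha_i=\eta^{-1}\big(\mathbb E_Wf_i(S+W)^2\big)^{1/2}.
$$

We claim that, simultaneously for all $H\in\mathcal H$ and all $S$ with $\|S\|_F\le n$,

$$
\sum_i\alpha_i^2\le\|S\|_F^2+O(\eta n^2). \tag{10}
$$

First fix $H$ and $V$. The map $u_i\mapsto g_i$ is odd and 1-Lipschitz. Applying (G3) for each nonzero row of $V$ gives

$$
\Pr\big(g_i\notin Q(V)\big)\le 2n^3e^{-n^{1/4}/2}\le\tfrac12 .
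$$

So $f_i(V)$ is a nonnegative 1-Lipschitz function of $u_i$ with median zero. By (G3) again, $\sqrt n f_i(V)$ is stochastically dominated by $|\xi|$. It follows that

$$
\mathbb E\exp\Big(\frac{n-1}2f_i(V)^2\Big)\le\sqrt n .
$$

Now use independence over $i$, Fubini's theorem, Markov's inequality and a union bound. With probability at least $1-1/n$, every $H$ satisfies

$$
\mathbb E_W\exp\Big(\frac{n-1}2\sum_if_i(W)^2\Big)\le n^{1+N/2}|\mathcal H| .
$$

The KL divergence of the law of $S+W$ from that of $W$ is $n\eta^2\|S\|_F^2/2$. On this event, (G4) gives for every $S$

$$
\sum_i\alpha_i^2\le\frac n{n-1}\|S\|_F^2+\frac{2\ln(n^{1+N/2}|\mathcal H|)}{\eta^2(n-1)} .
$$

The last term is $O(n^{7/4}\log n)$, which proves (10).

Fix a matrix $U$ satisfying (7), (9) and (10). The rest of the proof is deterministic.

**Part 2: An inequality for each sample.** Let $(\Phi,A)$ minimize (6). Comparison with the memorizing factorization gives

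$$
J\le\frac{3+\eta}2\sum_ir_i^2\le m. \tag{11}
$$

In particular $\|A\|_F\le n$. By Theorem 1, fewer than $n^3$ features are live, and we discard the others.

Call an atom *long* if its length exceeds $n^{1/4}$, and *short* otherwise. Let $S$ consist of the short atoms, padded with zero rows. There are fewer than $n^{3/2}$ long atoms. Rounding their coordinates toward zero to multiples of $1/n$, and padding, gives some $H\in\mathcal H$. Rounding moves each atom by at most $n^{-1/2}$, and

$$
\|S\|_F^2+\|H\|_F^2\le\|A\|_F^2 .
$$

Split $\phi_i$ into its short part $\phi_i'$ and its long part $\phi_i''$. Then

$$
\tilde u_i:=u_i+\phi_i'W=\phi_i'(S+W)+\phi_i''A_{\rm long}.
$$

Let $\hat g_i$ be the point of $P_i\cap Q(S+W)$ nearest to $g_i$. Projection onto a convex set containing zero does not increase length, so $\|\hat g_i\|\le\|u_i\|\le2$. Each long atom $a$ therefore has $|\langle\hat g_i,a\rangle|\le r_i/3+2\eta$. Each row $v$ of $S+W$ has

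$$
\mathbb E_W|\langle\hat g_i,v\rangle|\le n^{-3/8}\big(n^{1/4}+\eta^{-1}\big)\le2\eta .
$$

Also $\mathbb E_W\|\tilde u_i\|^2=\|u_i\|^2+\eta^{-2}\|\phi_i'\|^2$. Since $g_i$ does not depend on $W$, Cauchy–Schwarz gives

$$
\begin{aligned}
\langle g_i,u_i\rangle=\mathbb E_W\langle g_i,\tilde u_i\rangle
&\le\mathbb E_W\langle\hat g_i,\tilde u_i\rangle+\mathbb E_W\big[f_i(S+W)\,\|\tilde u_i\|\big]\\
&\le\frac{r_i}3\|\phi_i''\|_1+2\eta\|\phi_i\|_1+2\eta\alpha_i+\alpha_i\|\phi_i'\| .
\end{aligned}
$$

Together with (7) and (8), this yields

$$
\alpha_i\|\phi_i'\|+\frac{r_i}3\|\phi_i''\|_1\ge1-\varepsilon_i,\qquad
\varepsilon_i:=\delta_i^2+\eta\big(1+2\alpha_i+2\|\phi_i\|_1\big). \tag{12}
$$

**Part 3: The total slack is small.** Define

$$
\sigma_i=\frac{\alpha_i^2}{2r_i^2}+r_i\|\phi_i\|_1+2\varepsilon_i-\frac32 .
$$

By (10) and Cauchy–Schwarz, $\sum_ir_i^2\alpha_i=O(n^2)$. Since $r_i\ge n^{-1/32}$, we also have $\sum_ir_i^2\|\phi_i\|_1\le n^{1/32}J$. So (9) and (11) give

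$$
\sum_ir_i^2\varepsilon_i\le\tfrac14\|H\|_F^2+O(n^{2-3/32}).
$$

Using (10) and then (11),

$$
\begin{aligned}
\sum_ir_i^2\sigma_i&\le\tfrac12\|S\|_F^2+\tfrac12\|H\|_F^2+\sum_ir_i^3\|\phi_i\|_1-\tfrac32\sum_ir_i^2+O(n^{2-3/32})\\
&\le J-\tfrac32\sum_ir_i^2+O(n^{2-3/32})\ \le\ O(n^{2-3/32}).
\end{aligned}\tag{13}
$$

**Part 4: Most codes have one dominant entry.** Fix $i$ and write

$$
\alpha=\alpha_i/r_i,\qquad x=r_i\|\phi_i'\|,\qquad z=r_i\|\phi_i\|_1-x,\qquad\varepsilon=\varepsilon_i .
$$

These numbers are nonnegative, and $z\ge r_i\|\phi_i''\|_1$. Thus (12) implies $\alpha x\ge1-\varepsilon-z/3$. By the AM–GM inequality,

$$
\tfrac12\alpha^2+x\ge\tfrac32(\alpha x)^{2/3}\ge\tfrac32\min(1,\alpha x)\ge\tfrac32(1-\varepsilon-z/3).
$$

Therefore

$$
\sigma_i=\tfrac12\alpha^2+x+z+2\varepsilon-\tfrac32\ge\tfrac12(z+\varepsilon)\ge0 ,
$$

and $\sigma_i=0$ only at $(\alpha,x,z,\varepsilon)=(1,1,0,0)$.

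As a function of these four variables on their closed constraint set, $\sigma_i$ is continuous with compact sublevel sets. So there is an absolute constant $\sigma_*>0$ such that $\sigma_i\le\sigma_*$ forces $x\ge0.99$ and $x+z\le1.01$. Call a sample *good* if $\sigma_i\le\sigma_*$. Since $\|\phi\|^2\le\|\phi\|_1\|\phi\|_\infty$, a good sample has an index $j(i)$ with

$$
r_i|\Phi_{i,j(i)}|\ge0.97,\qquad r_i\sum_{l\ne j(i)}|\Phi_{il}|\le0.04 .
$$

By (13) and $r_i^2\ge n^{-2/32}$, all but $O(n^{2-1/32})$ samples are good.

**Part 5: Good samples use different atoms.** Let $i$ be good and let $j=j(i)$. Expanding $u_i=\sum_l\Phi_{il}a_l$ and applying Lemma 1,

$$
\|u_i\|\,\|a_j\|\ge|\langle u_i,a_j\rangle|\ge0.93\,\|a_j\|^2/r_i .
$$

Hence $\|a_j\|^2\le1.2\,r_i^2$ for large $n$. On the other hand, (4) gives

$$
\|a_j\|^2\ge0.97\sum_{i'\text{ good},\ j(i')=j}r_{i'}^2 .
$$

So $a_j\ne0$. If two good samples shared $j$, taking $i$ to be one with the smaller scale would give $1.94\,r_i^2\le1.2\,r_i^2$. Thus every minimizer of (6) has at least $N-O(n^{2-1/32})$ live features.

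**Part 6: Transfer to the SCoPE objective.** We first pass to $p=2$. Choose a minimizer of (6), let $\ell_i>0$ be the $\ell_1$ norms of its codes, and put $\lambda_i=r_i^3/\ell_i$. Then

$$
\tfrac12\lambda_i\|\phi_i\|_1^2\ge r_i^3\|\phi_i\|_1-\tfrac12r_i^3\ell_i ,
$$

with equality at the chosen minimizer. So every minimizer of (3) with $p=2$, these weights and product $U$ also minimizes (6). For $p=1$, keep $\lambda_i=r_i^3$.

Next we remove the weights. Let $t=N-1$, choose $\nu_i>0$ with $\beta_\phi\nu_i^p/t=2\beta_B\lambda_i/p$, and let $Z$ have rows $\nu_iu_i$. Multiplying each code by $\nu_i$ is a bijection from factorizations of $U$ to factorizations of $Z$. It turns $2\beta_BJ$ into

$$
R(\Phi,B)=\beta_B\|B\|_F^2+\frac{\beta_\phi}t\sum_i\|\phi_i\|_1^p .
$$

The bound therefore holds for every minimizer of $R$ subject to $\Phi B=Z$. Call the minimum value $R^*$.

Finally, take a trajectory with zero rewards and observations $X=\theta^{p+2}Z$. Every global minimum of (1) then has $w=0$, so (1) reduces to the unsupervised objective. Substituting $B=\theta^pB'$ and $\Phi=\theta^2\Phi'$, and dividing by $\theta^{2p}$, gives

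$$
\frac{\theta^4}t\|\Phi'B'-Z\|_F^2+R(\Phi',B').
$$

Its minimizers have value at most $R^*$. They stay in a compact set as $\theta\to\infty$, and every limit point minimizes $R$ subject to $\Phi'B'=Z$. The set of dictionaries with at most a given number of nonzero rows is closed. So for large $\theta$, every global minimum satisfies the bound. ∎

## 5 Results for the Benchmark Domains

We now return to the setting that prompted the question. Theorem 1 is too coarse there, so we use a different argument.

**Domains.** Mountain Car and Puddle World have $d=2$, and Acrobot has $d=4$. With these raw observations as inputs, the following bounds hold for every policy, reward function and trajectory.

| Domain | Objective | $n$ | $p=1$ | $p=2$ |
|---|---|---|---|---|
| Mountain Car, Puddle World | unsupervised | 2 | 3 | 3 |
| Mountain Car, Puddle World | SCoPE | 3 | 15 | 17 |
| Acrobot | unsupervised | 4 | 33 | 45 |
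| Acrobot | SCoPE | 5 | 78 | 196 |

**Proposition 1 (Low dimensions).** *The number of live features at any global minimum is at most the entry in the table.*

*Proof.* **Part 1: Atoms are well separated.** Let $\kappa=(1+p/2)^{1/p}$, which is $3/2$ or $\sqrt2$. We claim that no live atom can be written as $a_j=\sum_{l\ne j}c_la_l$ with $\|c\|_1\le\kappa$.

Otherwise, substitute this expression into every code and delete $a_j$. By convexity,

$$
\big(\|\phi_i\|_1+(\kappa-1)|\Phi_{ij}|\big)^p\le\|\phi_i\|_1^p+(\kappa^p-1)\|\phi_i\|_1^{p-1}|\Phi_{ij}| .
$$

By (4), the code penalty in (3) rises by at most $\frac12\|a_j\|^2$, which is the amount saved by the deletion. The new factorization is then also a minimizer. But summing (4) over $j$ shows that every minimizer has $J=(\frac12+\frac1p)\|A\|_F^2$. This is a contradiction, since $\|A\|_F$ has decreased.

**Part 2: Dimensions three to five.** We use the rank method [Alon, 2009] with a Chebyshev polynomial; compare Barvinok [2014]. Let $M$ be the number of live atoms. By Part 1 and separation, there are vectors $g_j$ with $\langle g_j,a_j\rangle=\kappa$ and $|\langle g_j,a_l\rangle|\le1$ for $l\ne j$.

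Let $T(x)=4x^3-3x$, and let $G$ be the $M\times M$ matrix with entries $T(\langle g_j,a_l\rangle)$. Its rank is at most $D=\binom{n+2}3+n$, and its off-diagonal entries lie in $[-1,1]$. Put $\tau=T(\kappa)^2$, which is $81$ for $p=1$ and $50$ for $p=2$. The inequality $(\operatorname{tr}G)^2\le D\|G\|_F^2$ gives

$$
M(\tau-D)\le D(\tau-1).
$$

Substituting $D=13,24,40$ gives the last three rows.

**Part 3: Dimension two.** Suppose there are four live atoms. By Part 1, no two are collinear. After changing signs, order them counterclockwise in a half-plane, so that $[jl]:=\det(a_j,a_l)>0$ for $j<l$. Put $(s_1,s_2,s_3,s_4)=([12],[23],[34],[14])$.

Expand $a_2,a_4$ in the basis $a_1,a_3$, and expand $a_1,a_3$ in the basis $a_2,a_4$. Cramer's rule and Part 1 give

$$
\sqrt2\,[13]<\min(s_1+s_2,\ s_3+s_4),\qquad\sqrt2\,[24]<\min(s_2+s_3,\ s_4+s_1).
$$

Since $[13][24]=s_1s_3+s_2s_4$, the product of the two minima exceeds $2(s_1s_3+s_2s_4)$.

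This last statement is unchanged by rotating or reflecting the indices of the $s_j$. So we may assume that the minima are $s_1+s_2$ and $s_2+s_3$, and that $s_1\ge s_3$. Then $s_4\ge s_1+s_2-s_3$, and

$$
2(s_1s_3+s_2s_4)-(s_1+s_2)(s_2+s_3)\ge s_1s_3+s_1s_2+s_2^2-3s_2s_3\ge(s_2-s_3)^2\ge0,
$$

a contradiction. ∎

**Learned representations.** With $k=100$, an optimal SCoPE representation for Mountain Car or Puddle World has at least 83 features that no sample selects. The cap is lower without supervision, which agrees in direction with the observations of Le et al. [2017]. It does not predict the output of a local search, as the next result shows.

**Proposition 2 (Local minima).** *Fix $d\ge2$, $p\in\{1,2\}$ and positive regularization weights. For all $k\ge M\ge d$, there is a trajectory on which (1) has a local minimum with $M$ live features, the other $k-M$ atoms and code columns being zero. The ratio of its value to the global minimum tends to infinity with $M$.*

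*Proof.* Use $M$ observations and zero rewards. The terms containing $w$ are nonnegative and vanish at $w=0$, so we may drop them. Measure $\Phi$, $B$ and $X$ in units of $c$, $b$ and $bc$, where $c^2=t\beta_B$ and $b^2=\frac p2\beta_\phi c^{p-2}$. The objective becomes a positive multiple of

$$
\tfrac12\|\Phi B-X\|_F^2+\tfrac12\|B\|_F^2+\tfrac1p\sum_i\|\phi_i\|_1^p .
$$

Take pairwise non-collinear unit vectors $u_1,\dots,u_M$, and let $X$ have rows $2u_i$. Consider the point with $\Phi=[I,\,0]$ and dictionary rows $b_i=u_i$ for $i\le M$, the other rows being zero.

There, the derivative of the squared error in each off-diagonal entry $\Phi_{ij}$ has magnitude $|\langle u_i,b_j\rangle|<1$. The penalty has slope $\|\phi_i\|_1^{p-1}=1$ in $|\Phi_{ij}|$. So in a neighborhood of the point, shrinking the off-diagonal entries to zero does not increase the objective.

For diagonal $\Phi$, put $s=|\Phi_{ii}|\,\|b_i\|$ and $q=2p/(p+2)$. By AM–GM, the terms with index $i$ total at least $\frac12(s-2)^2+s^q/q$, with equality at our point. At $s=1$, this function has derivative zero and second derivative $q>0$. Our point is therefore a local minimum, with value $M(1+1/p)$.

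In contrast, $d$ orthogonal atoms of length $M^{1/(p+2)}$ reconstruct $X$ exactly at cost $O_d(M^{2/(p+2)})$. ∎

For $p=2$ and $k>M$, this is a counterexample to the second statement of Theorem 1 in Le et al. [2017], which asserts that a local minimum with an unused feature is global. That statement relies on a theorem of Haeffele and Vidal [2015] for regularizers that are sums over features, and $\sum_i\|\phi_i\|_1^2$ is not such a sum. Counting features gives a valid test in the other direction: a solution with more live features than our bounds allow is suboptimal.

## 6 Conclusion

We showed that a global minimum of sparse coding with weight decay can use $\Theta(d^2\log d)$ features and no more. The upper bound depends only on the regularizers, so changing the loss on the predictions or collecting more data cannot lift it. More features can be optimal only if the number of predicted quantities grows or the regularization changes, for example to unit-norm atoms.

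Two questions remain. Our lower bound is asymptotic and has a small constant, so the leading constant is unknown. Our proofs also use signed codes, and we do not know whether the same law holds for the nonnegative codes used in sparse autoencoders.
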